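\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\tH}{\tilde{\mathbf{H}}}
\newcommand{\tP}{\tilde{\mathbf{P}}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
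\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tg}{\tilde{\gamma}}
\newcommand{\tn}{\tilde{\nu}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\range}{Range}
\DeclareMathOperator{\rank}{Rank}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Convergence Proof for Newton-MR\\ with Inexact Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Roosta gave linear convergence rates for Newton-MR when the Hessian is replaced by an approximation that may be indefinite and of a different rank. Their analysis compares the singular subspaces of the two matrices. We prove their theorems, with the same constants, from a one-line identity that writes the gradient as the image of a short vector under the approximate Hessian, plus a remainder. Exact updates then need only the triangle inequality and a line-search estimate. Inexact updates also need an elementary lemma on minimum residual iterates, which replaces a decoupling step of the original argument that fails in general. The proof is self-contained and uses neither subspace perturbation theorems nor the Lanczos process.
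\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns the problem
\[
\min_{\bx\in\R^d} f(\bx),
\]
where $f:\R^d\to\R$ is twice differentiable and need not be convex. Newton-MR \cite{RLXM} computes its directions from least-squares problems involving the Hessian, and chooses step-sizes that reduce $\nm{\nabla f}$. It is therefore suited to invex objectives, whose stationary points are all global minimizers. In large problems, the Hessian is commonly replaced by a cheaper approximation, e.g., a sub-sampled one. This raises a difficulty: a perturbation of size $\eps$ can increase the rank, and the pseudo-inverse then has norm at least $1/\eps$.

Liu and Roosta \cite{LR} observed that only the action of this pseudo-inverse on the gradient matters. Their main result is a global linear rate, stated for exact updates in \cite[Theorem~3]{LR} and for Krylov subspace updates in \cite[Theorem~5]{LR}. (All references to \cite{LR} are to its arXiv version.) The proof matches the singular subspaces of the two matrices using Weyl's inequalities and a Davis--Kahan--Wedin theorem. For Krylov updates, it further decouples the sub-problem along these subspaces and studies the Lanczos matrices of each part. Later work \cite{LimR} treats inexact Hessians for a different variant of Newton-MR, which monitors curvature and performs its line-search on $f$, under a Lipschitz gradient assumption. We know of no other proof of the theorems of \cite{LR}.

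Here we prove both theorems without matching any subspaces. We substitute the unperturbed Newton-MR direction into the perturbed sub-problem, a classical device in least-squares perturbation theory \cite{Wedin}. To carry the resulting bound over to Krylov iterates, we use two other known ideas. The first is that residual polynomials have real zeros and are easy to control near the origin, as in the analysis of MINRES and MR-II in \cite{Hanke}. The second is to divide a residual polynomial by its value at a shift, as is done for shifted linear systems \cite{FG}. The line-search estimate follows \cite{RLXM,LR}.

After fixing notation and assumptions, we derive the basic identity in Section~\ref{sec:split}. Section~\ref{sec:newton} proves the convergence theorems and compares the argument with the original one. Section~\ref{sec:concl} concludes.

\subsection{Notation}

Bold letters stand for vectors and matrices, and $\nm{\cdot}$ is the Euclidean or spectral norm. We write $\bA^\dagger$ for the Moore--Penrose inverse, $\iu$ for the imaginary unit, and $\K_t(\bA,\bb)$ for the span of $\bb,\bA\bb,\dots,\bA^{t-1}\bb$. The gradient and the (symmetric) Hessian of $f$ are $\bg(\bx)$ and $\bH(\bx)$, and $\bP\triangleq\bH\bH^\dagger$ is the orthogonal projector onto $\range(\bH)$. A subscript $k$ means evaluation at the iterate $\bx_k$. Arguments and subscripts are omitted when the point is fixed.

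\subsection{Assumptions on the Objective Function}

The hypotheses are those of \cite{LR}.

\begin{assumption}[Differentiability]
\label{a:diff}
Both $f$ and $\bg$ are differentiable on $\R^d$.
\end{assumption}

\begin{assumption}[Moral-smoothness]
\label{a:smooth}
Each $\bx_0$ admits a constant $0<L(\bx_0)<\infty$ such that
$\nm{\bH(\by)\bg(\by)-\bH(\bx)\bg(\bx)}\le L(\bx_0)\nm{\by-\bx}$
whenever $\nm{\bg(\bx)}\le\nm{\bg(\bx_0)}$ and $\by\in\R^d$.
\end{assumption}

\begin{assumption}[Pseudo-inverse Regularity]
\label{a:reg}
For some $\gamma>0$ and all $\bx$, the non-zero eigenvalues of $\bH(\bx)$ have modulus at least $\gamma$, i.e., $\nm{\bH^\dagger(\bx)}\le1/\gamma$.
\end{assumption}

\begin{assumption}[Null-space Property]
\label{a:null}
For some $0<\nu\le1$, we have $\nm{\bP\bg}^2\ge\nu\nm{\bg}^2$ at every point.
\end{assumption}

By the Pythagorean theorem, Assumption~\ref{a:null} is equivalent to $\nu\nm{(\bI-\bP)\bg}^2\le(1-\nu)\nm{\bP\bg}^2$, which is the form used in \cite{LR}.

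\section{Inexact Hessian and a Splitting of the Gradient}
\label{sec:split}

The model for the approximate Hessian is also taken from \cite{LR}.

\begin{assumption}[Perturbation Model]
\label{a:pert}
We have $\tH=\bH+\bE$, where $\bE$ is symmetric, $\nm{\bE}\le\eps$, and $\nm{\tH^\dagger}\le C/\eps$ for a constant $C\ge1$.
\end{assumption}

\begin{condition}[Perturbation Size]
\label{c:eps}
We have $0<\eps<\gamma\nu/2$, and $\tn$ is any number with $0<\tn\le\nu-2\eps/\gamma$.
\end{condition}

The perturbation is \emph{acute} if $\rank(\tH)=\rank(\bH)$. Condition~\ref{c:eps} contains both regimes of \cite[Condition~1]{LR}. It also admits both values of $\tn$ in \cite[Lemma~3]{LR}, namely $\nu-2\eps/\gamma$ for acute perturbations and the smaller value $2\nu-1-4\eps/\gamma>0$ for general ones. As in \cite{LR}, we define $\tg\in(0,\gamma)$ by
\begin{equation}
\label{eq:tg}
\frac1{\tg}\triangleq
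\begin{cases}
\dfrac1{\gamma-\eps}, & \text{for acute perturbations},\\[3mm]
\dfrac1{\gamma-\eps}+C\left(\dfrac2\gamma+\dfrac{\sqrt{1-\nu}}{\eps}\right), & \text{otherwise}.
\end{cases}
\end{equation}

Now put $\bw\triangleq\bH^\dagger\bg$ and $\be\triangleq(\bI-\bP)\bg-\bE\bw$. Since $\bH\bw=\bP\bg$, Assumptions~\ref{a:reg}--\ref{a:pert} give
\begin{equation}
\label{eq:split}
\bg=\tH\bw+\be,\qquad
\nm{\bw}\le\frac{\nm{\bg}}{\gamma},\qquad
\nm{\be}\le\left(\sqrt{1-\nu}+\frac\eps\gamma\right)\nm{\bg}.
\end{equation}
This splitting takes the place of the perturbation theory in \cite{LR}.

\begin{lemma}[Perturbed Least-squares Solution]
\label{l:exact}
Under Assumptions~\ref{a:reg}--\ref{a:pert} and Condition~\ref{c:eps},
\begin{equation}
\label{eq:exact}
\nm{\tH\tH^\dagger\bg}^2\ge\tn\nm{\bg}^2,\qquad
\nm{\tH^\dagger\bg}\le C\left(\frac2\gamma+\frac{\sqrt{1-\nu}}{\eps}\right)\nm{\bg}.
\end{equation}
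For acute perturbations, $\nm{\tH^\dagger}\le1/(\gamma-\eps)$. In either case, $\nm{\tH^\dagger\bg}\le\nm{\bg}/\tg$.
\end{lemma}

\begin{proof}
By \eqref{eq:split}, the distance from $\bg$ to $\range(\tH)$ is at most $\nm{\be}$. Since $2\sqrt{1-\nu}\le2-\nu\le2-\eps/\gamma$, we have $\nm{\be}^2\le(1-\nu+2\eps/\gamma)\nm{\bg}^2$, which gives the first bound. The second follows from $\nm{\tH^\dagger\bg}\le\nm{\bw}+(C/\eps)\nm{\be}$ and $C\ge1$.

For $\bu\in\range(\bH)$, we have $\nm{\tH\bu}\ge(\gamma-\eps)\nm{\bu}$. If the ranks agree, every $\by\in\range(\tH)$ therefore equals $\tH\bu$ for some such $\bu$, and $\nm{\tH^\dagger\by}\le\nm{\bu}\le\nm{\by}/(\gamma-\eps)$.
\end{proof}

\section{Newton-MR with an Approximate Hessian}
\label{sec:newton}

We recall the algorithm, and then treat its two kinds of updates in turn.

\subsection{Review of the Algorithm}
\label{sec:alg}

While $\bg_k\ne\zero$, the method sets $\bx_{k+1}=\bx_k+\alpha_k\bp_k$. The \emph{exact update} is $\bp_k=-\tH_k^\dagger\bg_k$. An \emph{inexact update} is any minimum residual iterate
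\begin{equation}
\label{eq:mr}
\bp_k^{(t)}\triangleq\argmin_{\bp\in\K_t}\nm{\tH_k\bp+\bg_k}
\end{equation}
that satisfies, for a given tolerance $\theta$,
\begin{equation}
\label{eq:test}
\ip{\bp_k^{(t)},\tH_k\bg_k}\le-(1-\theta)\nm{\bg_k}^2.
\end{equation}
Following \cite[Definition~2]{LR}, the subspace $\K_t$ is either $\K_t(\tH_k,\bg_k)$, which is allowed when $\bg_k\in\range(\tH_k)$, or $\K_t(\tH_k,\tH_k\bg_k)$. In both cases it lies in $\range(\tH_k)$. The minimizer in \eqref{eq:mr} is thus unique, and it is the MINRES-QLP iterate used in \cite{LR}.

Given $0<\rho<1$, the step-size $\alpha_k$ is the largest $\alpha\in[0,1]$ for which
\begin{equation}
\label{eq:armijo}
\nm{\bg(\bx_k+\alpha\bp_k)}^2\le\nm{\bg_k}^2+2\rho\alpha\ip{\bp_k,\tH_k\bg_k}.
\end{equation}
This is the rule of \cite{RLXM}, on which the step-size bounds of \cite{LR} are based.

\subsection{Convergence Analysis}

The rates are expressed through the function
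\[
\eta(\mu)\triangleq\max\left\{0,\ \frac{4\rho\mu\tg^2}{L(\bx_0)}\left((1-\rho)\mu-\frac{\eps}{\tg}\right)\right\}.
\]
One line-search estimate serves both kinds of updates.

\begin{lemma}[One Step]
\label{l:step}
Let Assumptions~\ref{a:diff}--\ref{a:pert} and Condition~\ref{c:eps} hold. Suppose that $0<\nm{\bg_k}\le\nm{\bg_0}$ and, for some $0<\mu\le\nu$,
\begin{equation}
\label{eq:two}
\ip{\bp_k,\tH_k\bg_k}\le-\mu\nm{\bg_k}^2,\qquad\nm{\bp_k}\le\nm{\bg_k}/\tg.
\end{equation}
Then $\eta(\mu)\in[0,1]$ and $\nm{\bg_{k+1}}^2\le(1-\eta(\mu))\nm{\bg_k}^2$.
\end{lemma}

\begin{proof}
Drop the index $k$ and write $L=L(\bx_0)$. For any $\bu$, Assumption~\ref{a:smooth} shows that $\tau\mapsto\nm{\bg(\bx+\tau\bu)}^2-2\tau\ip{\bu,\bH\bg}-L\tau^2\nm{\bu}^2$ has a non-positive derivative on $[0,1]$. Hence
\begin{equation}
\label{eq:descent}
\nm{\bg(\bx+\bu)}^2\le\nm{\bg}^2+2\ip{\bu,\bH\bg}+L\nm{\bu}^2.
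\end{equation}
Taking $\bu=-\bH\bg/L$ gives $L\nm{\bg}^2\ge\nm{\bH\bg}^2\ge\gamma^2\nu\nm{\bg}^2$. Therefore
\[
\Lambda\triangleq\frac{L}{\tg^2}\ge\mu,\qquad
\bar\alpha\triangleq\frac2\Lambda\left((1-\rho)\mu-\frac\eps\tg\right)\le2(1-\rho),
\]
and $\eta(\mu)=\max\{0,2\rho\mu\bar\alpha\}\le1$. Taking $\bu=\alpha\bp$ with $\alpha\ge0$ in \eqref{eq:descent}, and using $\bH=\tH-\bE$ and \eqref{eq:two}, we get
\[
\nm{\bg(\bx+\alpha\bp)}^2\le\nm{\bg}^2+2\rho\alpha\ip{\bp,\tH\bg}-\Lambda\alpha(\bar\alpha-\alpha)\nm{\bg}^2.
\]
If $\bar\alpha\le1$, this shows that $\alpha_k\ge\max\{0,\bar\alpha\}$, and \eqref{eq:armijo} gives the claim. If $\bar\alpha>1$, then $\alpha_k=1$ and $\rho<1/2$, so $\Lambda\ge2\rho\mu$. The relative decrease of $\nm{\bg}^2$ is then at least $2\rho\mu+\Lambda(\bar\alpha-1)\ge2\rho\mu\bar\alpha$.
\end{proof}

\subsubsection{Exact Updates}

We can already prove \cite[Theorem~3]{LR}.

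\begin{theorem}[Global Rate With Exact Updates]
\label{t:exact}
Under Assumptions~\ref{a:diff}--\ref{a:pert} and Condition~\ref{c:eps}, exact updates satisfy
\[
\nm{\bg_{k+1}}^2\le\big(1-\eta(\tn)\big)\nm{\bg_k}^2,\qquad\eta(\tn)\in[0,1].
\]
\end{theorem}

\begin{proof}
Since $\ip{\bp_k,\tH_k\bg_k}=-\nm{\tH_k\tH_k^\dagger\bg_k}^2$, Lemma~\ref{l:exact} gives \eqref{eq:two} with $\mu=\tn$. Apply Lemma~\ref{l:step} inductively.
\end{proof}

\subsubsection{Inexact Updates}

Here the first inequality of \eqref{eq:two} is the stopping test, so the task is to bound $\nm{\bp_k^{(t)}}$. This does not follow at once from Lemma~\ref{l:exact}, because the norms of minimum residual iterates need not be monotone for indefinite matrices \cite{FS}.

Let $\bA$ be any real symmetric matrix, and let $\K$ be one of
\[
\text{(i) }\ \K_t(\bA,\bb)\ \text{ with }\bb\in\range(\bA),\qquad\qquad\text{(ii) }\ \K_t(\bA,\bA\bb).
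\]
Let $\bp$ minimize $\nm{\bb-\bA\bp}$ over $\K$, and put $\by\triangleq\bA\bp$ and $\br\triangleq\bb-\by$. Then
\begin{equation}
\label{eq:basic}
\bp\in\range(\bA),\qquad\bA\br\perp\K,\qquad\nm{\by}^2+\nm{\br}^2=\nm{\bb}^2.
\end{equation}
The next lemma says that either $\bp$ nearly obeys the triangle inequality that we used for the exact solution, or its part on the small eigenvalues is no longer than that solution.

\begin{lemma}[Minimum Residual Iterates]
\label{l:krylov}
Suppose that $\bb=\bA\bw+\be$ with $\bw\ne\zero$. For $\eps>0$, let $\bQ$ be the spectral projector of $\bA$ for the interval $[-\eps,\eps]$. Then
\[
\textnormal{(a)}\quad\nm{\bp}\le\nm{\bw}+\nm{\bA^\dagger}\big(\nm{\be}+\eps\nm{\bw}\big)
\qquad\text{or}\qquad
\textnormal{(b)}\quad\nm{\bQ\bp}\le\nm{\bA^\dagger\bb}.
\]
In case \textnormal{(i)}, the bound \textnormal{(a)} always holds.
\end{lemma}

\begin{proof}
If $\bA\br=\zero$, then $\bp=\bA^\dagger\bA\bw+\bA^\dagger\be$ and (a) holds. So assume that $\bA\br\ne\zero$ and that $\nm{\bp}>\nm{\bw}$. Expanding $\bp$ in the vectors that span $\K$ gives $\bp=q(\bA)\bb$ and $\br=\pi(\bA)\bb$, where the polynomial $\pi(\lambda)=1-\lambda q(\lambda)$ is not constant. In case (ii), $\pi'(0)=-q(0)=0$. Call a real polynomial $\phi$ \emph{admissible} if $\deg\phi<\deg\pi$ and, in case (ii), $\phi(0)=0$. For such $\phi$ we have $\phi(\bA)\bb\in\K$, so
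\begin{equation}
\label{eq:orth}
\ip{\bA\br,\phi(\bA)\bb}=0.
\end{equation}

\emph{The zeros of $\pi$.} Suppose that $\pi=\psi\chi$, with $\psi$ a quadratic that is positive on $\R$. Then $\lambda\chi(\lambda)$ is admissible, so $\bz=\bA\chi(\bA)\bb$ satisfies $\ip{\psi(\bA)\bz,\bz}=0$. This forces $\bA\br=\psi(\bA)\bz=\zero$, a contradiction. Hence $\pi(\lambda)=\prod_j(1-\lambda/\omega_j)$ with real $\omega_j$. Let $\omega\triangleq\min_j|\omega_j|$.

In case (ii), we have $\sum_j1/\omega_j=0$. If moreover $\omega>\eps$, then
\[
0\le\pi(\lambda)\le\prod_j\exp(-\lambda/\omega_j)=1\qquad\text{for }|\lambda|\le\eps,
\]
and (b) follows from $\bp=(\bI-\pi(\bA))\bA^\dagger\bb$. It remains to prove (a) in case (i), and in case (ii) with $\omega\le\eps$.

\emph{A test polynomial.} Fix $s>0$. Define a real number $c$ and a real polynomial $\ell$ of degree at most one by
\[
c+\ell(\iu s)=\frac{c+\iu s}{\pi(\iu s)},\qquad\text{with $c=0$ in case (i) and $\ell(0)=0$ in case (ii).}
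\]
In case (ii), the real part of this equation determines $c$, because $|\pi(\iu s)|^2\ge1+s^2/\omega^2>1$. Put $\kappa\triangleq|\ell(\iu s)|/s$. The Cauchy--Schwarz inequality gives $\ell(\lambda)^2\le\kappa^2(\lambda^2+s^2)$ on $\R$. Since $c\,\ell(0)=0$, taking moduli above yields
\[
c^2+s^2=(c^2+\kappa^2s^2)\,|\pi(\iu s)|^2\ge c^2+\kappa^2s^2+c^2s^2/\omega^2.
\]
As $c=0$ or $\omega\le\eps$, it follows that $\kappa^2+c^2/\eps^2\le1$. The real polynomial $\lambda+c-(c+\ell(\lambda))\pi(\lambda)$ vanishes at $\pm\iu s$ and equals $-\ell(0)$ at the origin, so its quotient by $\lambda^2+s^2$ is admissible. With $\bG\triangleq(\bA^2+s^2\bI)^{-1}$ and $\bv\triangleq\bG\bA\by$, equation \eqref{eq:orth} for this quotient reads
\begin{equation}
\label{eq:key}
\ip{\bA\br,\bG\bA\bb}=\ip{\bA\br,\bG\ell(\bA)\br}-c\ip{\br,\bv}.
\end{equation}

\emph{Comparison of $\by$ with $\bb$.} Consider the regularized least-squares value
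\[
\Phi(\bz)\triangleq\min_{\bu\in\R^d}\left\{\nm{\bz-\bA\bu}^2+s^2\nm{\bu}^2\right\}=\nm{\bz}^2-\ip{\bA\bz,\bG\bA\bz},
\]
which is attained at $\bu=\bG\bA\bz$. Using \eqref{eq:basic}, then \eqref{eq:key} and the positive definiteness of $\bG$, we find
\begin{align*}
\Phi(\by)-\Phi(\bb)
&=-\nm{\br}^2+2\ip{\bA\br,\bG\bA\bb}-\ip{\bA\br,\bG\bA\br}\\
&\le-\nm{\br}^2+\ip{\ell(\bA)\br,\bG\ell(\bA)\br}-2c\ip{\br,\bv}\\
&\le(-1+\kappa^2+c^2/\eps^2)\nm{\br}^2+\eps^2\nm{\bv}^2\ \le\ \eps^2\nm{\bv}^2.
\end{align*}
Since $\Phi(\bb)\le\nm{\be}^2+s^2\nm{\bw}^2$, this gives
\[
\nm{\by-\bA\bv}^2+s^2\nm{\bv}^2\le\nm{\be}^2+s^2\nm{\bw}^2+\eps^2\nm{\bv}^2.
\]
The vector $\bv=\bG\bA^2\bp$ depends continuously on $s$. It tends to $\bp$ as $s\to0$ and to $\zero$ as $s\to\infty$, so we may choose $s$ with $\nm{\bv}=\nm{\bw}$. Then $\nm{\by-\bA\bv}\le\nm{\be}+\eps\nm{\bw}$, and (a) follows from $\bp=\bv+\bA^\dagger(\by-\bA\bv)$.
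\end{proof}

Either alternative suffices for our purpose.

\begin{lemma}[Length of Inexact Updates]
\label{l:inexact}
Under the hypotheses of Lemma~\ref{l:exact}, every iterate \eqref{eq:mr} satisfies $\nm{\bp_k^{(t)}}\le\nm{\bg_k}/\tg$.
\end{lemma}

\begin{proof}
Take $\bA=\tH$ and $\bb=\bg$, so that $\bp=-\bp_k^{(t)}$ and, by \eqref{eq:basic}, $\nm{\tH\bp}\le\nm{\bg}$. For acute perturbations, Lemma~\ref{l:exact} gives $\nm{\bp}\le\nm{\tH^\dagger}\nm{\bg}\le\nm{\bg}/\tg$. Otherwise, apply Lemma~\ref{l:krylov} to \eqref{eq:split}, where $\bw\ne\zero$ by Assumption~\ref{a:null}. Alternative (a) gives
\[
\nm{\bp}\le\left(\frac1\gamma+\frac C\eps\Big(\sqrt{1-\nu}+\frac{2\eps}\gamma\Big)\right)\nm{\bg}\le\frac{\nm{\bg}}{\tg}.
\]
For (b), note that $\tH\bu=\lambda\bu$ implies $\nm{(\bH-\lambda\bI)\bu}\le\eps\nm{\bu}$. Each eigenvalue of $\tH$ is thus within $\eps$ of an eigenvalue of $\bH$, and those outside $[-\eps,\eps]$ have modulus at least $\gamma-\eps$. Hence $\nm{(\bI-\bQ)\bp}\le\nm{\bg}/(\gamma-\eps)$. Adding $\nm{\bQ\bp}\le\nm{\tH^\dagger\bg}$ and using \eqref{eq:exact}, we obtain exactly the constant in \eqref{eq:tg}.
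\end{proof}

This yields \cite[Theorem~5]{LR}.

\begin{theorem}[Global Rate With Inexact Updates]
\label{t:inexact}
Let Assumptions~\ref{a:diff}--\ref{a:pert} and Condition~\ref{c:eps} hold, and let $1-\tn\le\theta<1$. Then \eqref{eq:test} is met for some $t\le\rank(\tH_k)$, and inexact updates satisfy
\[
\nm{\bg_{k+1}}^2\le\big(1-\eta(1-\theta)\big)\nm{\bg_k}^2,
\]
where
\[
\eta(1-\theta)=\max\left\{0,\ \frac{4\rho\tg^2(1-\theta)}{L(\bx_0)}\left((1-\rho)(1-\theta)-\frac{\eps}{\tg}\right)\right\}\in[0,1].
\]
\end{theorem}

\begin{proof}
Interpolating $1/\lambda$ or $1/\lambda^2$ at the non-zero eigenvalues of $\tH_k$ shows that $\K_t$ contains the exact update when $t=\rank(\tH_k)$. By Lemma~\ref{l:exact}, that update meets \eqref{eq:test}. For any iterate that meets \eqref{eq:test}, Lemma~\ref{l:inexact} gives \eqref{eq:two} with $\mu=1-\theta$. Apply Lemma~\ref{l:step} inductively.
\end{proof}

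The local estimates of \cite[Theorems~4 and~6]{LR} follow from the same bounds.

\begin{corollary}[Unit Step-size]
In Theorems~\ref{t:exact} and~\ref{t:inexact}, replace Assumption~\ref{a:smooth} by $L_{\bH}$-Lipschitz continuity of $\bH$, and take $\alpha_k=1$. Then, with $\theta=1-\tn$ for exact updates,
\[
\nm{\bg_{k+1}}\le\frac{L_{\bH}}{2\tg^2}\nm{\bg_k}^2+\left(\frac\eps\tg+\sqrt\theta\right)\nm{\bg_k}.
\]
\end{corollary}

\begin{proof}
Taylor's formula gives $\nm{\bg_{k+1}}\le\nm{\bg_k+\tH_k\bp_k}+\eps\nm{\bp_k}+L_{\bH}\nm{\bp_k}^2/2$. The residual is orthogonal to $\tH_k\bp_k$, so $\nm{\bg_k+\tH_k\bp_k}^2=\nm{\bg_k}^2+\ip{\bp_k,\tH_k\bg_k}\le\theta\nm{\bg_k}^2$. Finally, $\nm{\bp_k}\le\nm{\bg_k}/\tg$ by Lemmas~\ref{l:exact} and~\ref{l:inexact}.
\end{proof}

\subsection{Comparison with the Original Analysis}

For exact updates, \cite{LR} reaches \eqref{eq:two} through a sine theorem, a rank lemma, a three-block singular value decomposition, a comparison of projectors and two further lemmas \cite[Theorems~1--2, Lemmas~2--4]{LR}. All of these are replaced by \eqref{eq:split} and Lemma~\ref{l:exact}. The shorter argument also gives slightly more: the value $\tn=\nu-2\eps/\gamma$, obtained in \cite{LR} for acute perturbations, is valid for all perturbations.

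For inexact updates, \cite{LR} adds to this a decoupling lemma and a bound on pseudo-inverses of Lanczos matrices \cite[Lemmas~7--8]{LR}. The decoupling lemma asserts that a minimum residual iterate is the sum of the iterates for the restrictions of the problem to two complementary invariant subspaces. This fails in general, because both parts of the iterate must come from the same polynomial. For example, take $\bA=\mathrm{diag}(1,2)$, $\bb=(1,1)^\intercal$ and $\K_1(\bA,\bb)$. The iterate is $(3/5,3/5)^\intercal$, whereas the two coordinate problems give $(1,1/2)^\intercal$. Lemma~\ref{l:krylov} replaces both lemmas, and Lemma~\ref{l:inexact} shows that the bound needed for the convergence theorem is nevertheless correct.

\begin{remark}
In case (i) of Lemma~\ref{l:krylov}, take $\bw=\bA^\dagger\bb$ and $\be=\zero$, and let $\eps\to0$. It follows that every MINRES iterate for a consistent symmetric system, started from zero, satisfies $\nm{\bp}\le\nm{\bA^\dagger\bb}$. For positive definite matrices, this is a consequence of the monotonicity of the iterate norms \cite{FS}. For indefinite matrices, monotonicity is guaranteed only until non-positive curvature is detected \cite{LR2}.
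\end{remark}

\section{Conclusions}
\label{sec:concl}

The rates of \cite{LR} depend on two properties of the update direction: it reduces the residual of the sub-problem by a fixed fraction, and its length is at most $\nm{\bg}/\tg$. For exact updates, both can be read off from the splitting $\bg=\tH\bw+\be$. For inexact updates, the first is the stopping test, and the second follows from the same splitting and the orthogonality of the residual. This recovers the global and local theorems with their original constants, for acute and general perturbations and for both Krylov subspaces.

\end{document}
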